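# Submodular Coupling of Task Allocation and Intermittent Deployment at the Log-Density Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we study task allocation coupled with intermittent deployment when every allocated task contributes to every deployment. The allocation $A$ must be independent in a fixed number of matroids, and the set $B$ of deployment times has at most $\ell$ elements. The payoff is a non-decreasing submodular function of the set of pairs $A\times B$. For $n$ tasks and times, we give a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation for every $\varepsilon>0$. The problem contains Densest $k$-Subgraph, so the exponent is optimal under the Dense versus Random conjecture. Thus neither the submodular payoff nor the matroid constraints on the tasks raise the exponent.

## I. Introduction

A robot team often acts on an environment first and monitors it later. Suppose that the tasks install sensors and that each later deployment reads all installed sensors. Every task–time pair then yields a measurement, and measurements have diminishing returns. The two decisions are nevertheless complementary, since neither has any value without the other.

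Liu and Williams [1] formulated such problems with a second-phase utility defined on the product of the two ground sets. Their guarantees concern the coupling $\max_{a\in A}s(a,B)$, in which a single allocated task determines the second phase. We ask: *what can be guaranteed when all task–time pairs count?*

With a modular payoff and two cardinality constraints, this is essentially Densest $k$-Subgraph, for which Bhaskara et al. [2] obtain the ratio $n^{1/4+\varepsilon}$. The best published exponents that we know for richer versions are $1/3$. This holds for coverage payoffs under a cardinality constraint [3] and for modular payoffs under partition constraints, as in Max-Rep [4]. In the latter setting, the exponent $1/4$ is attained in [5] on semi-random instances. For submodular functions of induced edges, the guarantees in [6] deteriorate with the maximum degree.

Two obstacles prevent a direct use of [2]. First, a set with many pairs can have little submodular value. Second, the algorithm of [2] draws large samples from candidate sets on both sides of a graph. On the task side, such a sample can have very small rank. We therefore sample only times, and we recover the missing estimates on the task side by cloning a task.

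Several ingredients have precedents. The comparison of log-densities along trees comes from [2], and our thinning step is a two-sided form of sample-and-prune [7]. Cloning is the copy construction used for information inequalities [8]. Subdivided stars play a role similar to ours in extremal graph theory [9]. We organize the counting through coarse dimension [10], [11].

*Contributions:*

1. We give a thinning procedure that turns a submodular payoff into a sparse graph or finds a valuable solution.
2. We show that thinning on the time side alone suffices to reach the exponent $1/4$.
3. We obtain an $O(n^{1/4+\varepsilon})$-approximation under any fixed number of matroid constraints on the tasks.

*Organization:* Section II gives the preliminaries and the problem. Section III proves the two structural theorems. Section IV presents the algorithm and its guarantee. Section V discusses tightness, and Section VI concludes.

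## II. Preliminaries and Problem Formulation

### A. Submodular Functions and Matroids

Set functions are normalized, non-decreasing, submodular, and given by value oracles. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Matroids are given by independence oracles.

Let $\mathcal I$ be an intersection of $m$ matroids, and let $A,R\in\mathcal I$. Augmenting $R$ from $A$ in each matroid gives the following fact.

**(M)** There is $A'\subseteq A\setminus R$ with $R\cup A'\in\mathcal I$ and $|A\setminus A'|\le m|R|$.

The greedy algorithm maximizes a set function over $\mathcal I$ within a factor $m+1$ [12].

### B. Coarse Dimension

Consider finite structures of size at most $n_i\to\infty$ in a countable language, and fix a nonprincipal ultraproduct. Assume that the language is *closed under counting*. This means that for every formula $\varphi(\bar x;\bar y)$ and rational $q$, some relation symbol holds at $\bar y$ exactly when at most $n_i^q$ tuples $\bar x$ satisfy $\varphi$.

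A definable set $X$ is an ultraproduct of finite sets $X_i$, and we put $\dim X=\lim\log_{n_i}|X_i|$. For finite tuples $w$ and $Z$, define

$$d(w\mid Z)=\inf\{\dim X: w\in X,\ X\text{ definable with parameters }Z\}.$$

This quantity is non-negative and does not increase as $Z$ grows. By closure under counting, it depends only on the type of $(w,Z)$.

**Lemma 1** ([10], [11]).

1. $d(w,w'\mid Z)=d(w\mid Z)+d(w'\mid w,Z)$.
2. Take a countable family of definable sets that is closed under finite intersections and whose members have dimension at least $s\ge0$. For every finite tuple $Y$, some $w$ lies in all members and has $d(w\mid Y)\ge s$.

*Proof.* 1) For the upper bound, combine a set containing $w$ with a definable family of fibers containing $w'$, retaining only the fibers of size at most $n_i^q$. For the lower bound, take a definable set $P\ni(w,w')$ and a rational $q<d(w'\mid w,Z)$. The points whose fiber in $P$ exceeds $n_i^q$ form a definable set that contains $w$ and has dimension at most $\dim P-q$.

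2) Finitely many $Y$-definable sets of dimension below $s$ cannot cover a member of the family. Apply countable saturation. ∎

Thus $d$ satisfies the Shannon inequalities and the usual rules of conditional independence. Also, for any $w,Z,Y$ there is $w'$ such that $(w',Z)$ has the type of $(w,Z)$ and $d(w'\mid Z,Y)=d(w\mid Z)$. We call $w'$ a *copy of $w$ over $Z$, free from $Y$*. The same construction works over any tuple that has the type of $Z$.

### C. Problem Formulation

**Problem 1.** Let $E$ be a set of tasks, $V$ a set of times, and $n=|E|+|V|$. Let $\mathcal I_1$ be an intersection of $m$ matroids on $E$. Given set functions $g$ on $E$ and $f$ on $E\times V$, solve

$$\text{maximize}\quad g(A)+f(A\times B)\qquad\text{subject to}\quad A\in\mathcal I_1,\quad B\subseteq V,\ |B|\le\ell .$$

For example, $f(X)=\log\det\bigl(I+\sum_{(e,v)\in X}M_{ev}\bigr)$, where $M_{ev}\succeq0$ is the information obtained from task $e$ at time $v$.

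**Remark II.1.** The bound $|B|\le\ell$ is the intermittency budget $\mathcal M_{22}$ of [1], written on the time steps. On robot–time pairs it is not a matroid, contrary to [1, Theorem 1]. For $\ell=1$, a single robot deployed at one time cannot be augmented from two robots deployed at another.

## III. Profitable Rectangles in the Coupled Problem

Fix $m$ and $\gamma\in(1/4,1)$, and put $\lambda=n^\gamma$. Give every task a cost $c_E$ and every time a cost $c_V$, both in $[1/n,n]$. Write $c(\cdot)$ for total cost. A feasible rectangle $A\times B$ is *profitable* if

$$f(A\times B)>c(A)+c(B).$$

In this section, $n$ need only be an upper bound on $|E|+|V|$.

### A. Thinning a Submodular Coupling

**Theorem 1.** There is a randomized polynomial-time procedure $\mathrm{Thin}(S,\tau)$, for $S\subseteq V$ and $n^{-2}\le\tau\le c_V\ell$, that errs with probability at most $2^{-n}$. It returns either a profitable rectangle, or a graph $\Gamma\subseteq E\times S$ and a set $F\subseteq E$ with these properties:

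1. Every task has at most $18c_E\max\{1,c(S)/\tau\}$ neighbors in $\Gamma$.
2. Every $A\in\mathcal I_1$ satisfies $c(A\cap F)\le 2m\tau$.
3. If $A\times B$ is feasible, $A\cap F=\emptyset$, and $B\subseteq S$, then every $X\subseteq(A\times B)\setminus\Gamma$ satisfies
$$f(X)\le |X|/2+24\bigl(\tau+c(A)+c(B)\bigr).$$

*Proof.* *1) Sampling.* Tasks that are loops go into $F$ and are otherwise ignored. If a single pair is profitable, return it. Otherwise all relevant values of $f$ are polynomially bounded.

Let $T$ contain each element of $S$ independently with probability $p=\min\{1,\tau/c(S)\}$. For $R\subseteq E$, define

$$\phi(R)=\mathbb E f(R\times T),$$

$$w_{ev}(R)=\mathbb E f\bigl((e,v)\bigm| (R\times(T\cup\{v\}))\cup(\{e\}\times(T\setminus\{v\}))\bigr).$$

The last integrand does not depend on whether $v\in T$. Submodularity therefore gives $p\sum_{v\in S}w_{ev}(R)\le\phi(e\mid R)$.

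Now draw polynomially many samples, and from here on let $T$ be a uniformly random one of them. Then $\phi$ is still submodular, and $\phi$ and $w$ can be computed exactly. By Hoeffding's inequality and a union bound over $R$ and $e$, with probability at least $1-2^{-n}$,

$$\mathbb E|T|\le2p|S|,\qquad p\sum_{v\in S}w_{ev}(R)\le\phi(e\mid R)+c_E\quad\text{for all }R,e.\tag{1}$$

*2) Two greedy passes.* Starting from $R=\emptyset$, keep adding a task that preserves feasibility and increases $\phi$ by more than $8c_E$. When none remains, put $F=\{e:R\cup\{e\}\notin\mathcal I_1\}$. Then $\phi(R)\ge8c(R)$, and $\phi(e\mid R)\le8c_E$ for $e\notin F$.

Next let $\chi(B)=f(R\times B)$. Build $Q\subseteq V$ by adding the time of largest gain, as long as that gain exceeds $2c_V$ and $|Q|<\ell$. Then $\chi(Q)\ge2c(Q)$, and every $v$ satisfies

$$\chi(v\mid Q)\le\max\{2c_V,\chi(Q)/\ell\}.$$

Return $R\times Q$ if it is profitable. Otherwise $\chi(Q)\le c(R)+\chi(Q)/2$, so $\chi(Q)\le\phi(R)/4$. Since $p|S|\le\tau/c_V\le\ell$, the first part of (1) gives

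$$\phi(R)=\mathbb E\chi(T)\le3\chi(Q)+4\tau .$$

Hence $\phi(R)\le16\tau$, $\chi(Q)\le4\tau$, and $c(R)\le2\tau$.

*3) The graph.* Let $\Gamma$ consist of the pairs in $(E\setminus F)\times S$ with $w_{ev}(R)>1/2$. Property 1 follows from (1), and property 2 from (M).

For property 3, let $Y=(R\times(T\cup B))\cup(A\times T)$. For $(e,v)\in X$, the set $Y$ contains the conditioning set in the definition of $w_{ev}$. Thus $f(X)\le\mathbb Ef(Y)+|X|/2$. Finally,

$$\mathbb Ef(Y)\le\phi(R\cup A)+\chi(B)\le\phi(R)+8c(A)+2\chi(Q)+2c(B).\qquad∎$$

### B. Finding a Profitable Rectangle

**Definition 1.** A *witness* is a nonempty graph $H\subseteq E\times V$, with vertex sets $H_E$ and $H_V$, such that:

- **(W1)** $H_E\times H_V$ is feasible, and $f(X)\ge|X|$ for all $X\subseteq H$.
- **(W2)** The degree of every vertex is at most $\lambda$ times its cost.
- **(W3)** $\lambda\max\{c(H_E),c(H_V)\}\le|H|\log^3n$.

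We search by thinning all sets of times that have a short description. Let $\mathcal L$ be the smallest language that has symbols for $E$ and $V$, is closed under counting, and obeys the following rule. For every formula $\varphi(v;\bar y)$ and rational $\sigma$, it has symbols $\Gamma(e,v;\bar y)$ and $F(e;\bar y)$ that record the output of

$$\mathrm{Thin}\bigl(\{v\in V:\varphi(v;\bar y)\},\,n^\sigma\bigr).$$

These relations are empty if $n^\sigma$ is outside the allowed range.

List the symbols so that each is defined from earlier ones. The procedure $\mathrm{Search}_t$ evaluates the first $t$ symbols on all tuples and returns any profitable rectangle that it meets. For fixed $t$, it runs in polynomial time.

**Theorem 2.** There is $t=t(\gamma,m)$ with the following property. If $n\ge t$, a witness exists, and no call to $\mathrm{Thin}$ errs, then $\mathrm{Search}_t$ finds a profitable rectangle.

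*Proof.* Suppose that every $t$ has a counterexample with $n\ge t$.

***1) The limit structure.***

In the $t$-th counterexample, interpret the first $t$ symbols as in the unsuccessful run. Let the later thinning symbols be empty, and interpret all counting symbols correctly. Add a symbol for the witness $H$ and close under counting again, obtaining a language $\mathcal L^*$. Take an ultraproduct.

Let $k$ and $h$ be the coarse dimensions for $\mathcal L$ and $\mathcal L^*$, respectively, and put $z=k-h\ge0$. Informally, $k$ measures the candidates that the algorithm can list, and $h$ measures those that remain once $H$ is known.

Types and copies always refer to $\mathcal L^*$. We write $I(w;Y\mid Z)=h(w\mid Z)-h(w\mid Y,Z)$. Since $k$ is monotone in its condition,

$$z(w\mid Z,Y)\le z(w\mid Z)+I(w;Y\mid Z).\tag{2}$$

Let $\kappa_E=\lim\log_nc_E$ and $\kappa_V=\lim\log_nc_V$. For a task $e$ and a time $v$, put

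$$\alpha(e\mid Z)=h(e\mid Z)-\kappa_V,\qquad \alpha(v\mid Z)=h(v\mid Z)-\kappa_E .$$

For a pair $(e,v)$, subtract both offsets. Put $\psi=\alpha-z$. The functions $\alpha$, $z$, and $\psi$ all obey the chain rule, and $\psi\le\alpha$.

By Lemma 1, choose $(e_0,v_0)\in H$ with $h(e_0,v_0)=\dim H$. Conditions (W3) and (W2) give

$$h(e_0)\le\dim H-\gamma-\kappa_E,\qquad h(v_0\mid e_0)\le\gamma+\kappa_E.$$

Both must be equalities, and the same argument applies with the sides exchanged. Hence, with $J=I(e_0;v_0)\ge0$,

$$\alpha(e_0\mid v_0)=\alpha(v_0\mid e_0)=\gamma,\qquad \alpha(e_0)=\alpha(v_0)=\gamma+J.\tag{3}$$

Define

$$\Delta=4\gamma-1>0,\qquad \omega=1-2\gamma-J=2\gamma-J-\Delta .$$

***2) The basic inequality.***

Let $(e,v)\in H$, and suppose that $\alpha(e\mid v,Z)>0$ and $\alpha(v\mid e,Z)>0$. We claim that

$$z(v\mid Z)-z(v\mid e,Z)=z(e\mid Z)-z(e\mid v,Z)\ge\alpha(e\mid v,Z).\tag{4}$$

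The equality is the chain rule. The inequality is equivalent to $k(v\mid e,Z)\le k(v\mid Z)-\alpha(e\mid Z)$.

Fix a small $\eta>0$. Choose a set $S\ni v$ of times, $\mathcal L$-definable over $Z$, with $\dim S\le k(v\mid Z)+\eta$. Choose a rational $\sigma$ with

$$h(e\mid Z)+\kappa_E-\eta<\sigma<h(e\mid Z)+\kappa_E .$$

The value $\tau=n^\sigma$ is allowed, because $-2<\sigma<\dim H-\gamma$ and $|H|\le\lambda c_V\ell$. Let $\Gamma$ and $F$ be the output of $\mathrm{Thin}(S,\tau)$.

By property 2 of Theorem 1, $\dim(F\cap H_E)\le\sigma-\kappa_E<h(e\mid Z)$. Hence $e\notin F$.

Suppose that $(e,v)\notin\Gamma$. Take sets $A\subseteq H_E\setminus F$ and $B\subseteq H_V\cap S$ that are $\mathcal L^*$-definable over $Z$ and contain $e$ and $v$. Their dimensions can be arbitrarily close to $h(e\mid Z)$ and $h(v\mid Z)$. By (W1) and property 3, at most $48(\tau+c(A)+c(B))$ edges of $H$ lie in $(A\times B)\setminus\Gamma$. Therefore

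$$h(e,v\mid Z)\le\max\{h(e\mid Z)+\kappa_E,\ h(v\mid Z)+\kappa_V\},$$

which contradicts the two hypotheses.

Thus $(e,v)\in\Gamma$, and property 1 gives

$$k(v\mid e,Z)\le\max\{\kappa_E,\ k(v\mid Z)-\alpha(e\mid Z)+2\eta\}.$$

Since $k(v\mid e,Z)\ge h(v\mid e,Z)>\kappa_E$, the second term applies. Letting $\eta\to0$ proves (4).

***3) Consequences.***

Both offsets are non-negative. If $\kappa_E<0$, then (4) for $(e_0,v_0)$ with $Z=v_0$ gives $0\ge\gamma$. If $\kappa_V<0$, then $Z=e_0$ gives $0\ge-\kappa_V$.

Since $k(e_0),k(v_0)\le1$, equation (3) and inequality (4) with empty $Z$ yield

$$z(v_0)\le\omega+\gamma,\qquad z(v_0\mid e_0)\le\omega-\kappa_E,\qquad z(e_0\mid v_0)\le\omega.\tag{5}$$

Call $w'$ a *fresh neighbor* of $w$ over $Z$ if the two form a pair of the type of $(e_0,v_0)$ and $I(w';Z\mid w)=0$. By Lemma 1, every vertex of the type of $e_0$ or $v_0$ has fresh neighbors over any $Z$. They satisfy

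$$\alpha(w'\mid w,Z)=\gamma,\qquad I(w';w,Z)=J,\qquad z(w'\mid w,Z)\le z(w'\mid w).$$

Let $y=(y_1,\dots,y_r)$ be neighbors of a time $v$ in $H$. Their *gains* over $Z$ are $\delta_i=\alpha(y_i\mid v,Z,y_1,\dots,y_{i-1})$. If all gains are positive and $\alpha(v\mid Z,y)>0$, then repeated use of (4) gives

$$z(v\mid Z,y)\le z(v\mid Z)-\sum_i\delta_i.\tag{6}$$

If also $I(e;y\mid v,Z)=0$, then (2) shows that (6) holds with the pair $(e,v)$ in place of $v$.

***4) The case $J\ge\gamma$.***

Here $\omega<\gamma$. We start from $\psi(e_0\mid v_0)\ge\gamma-\omega>J-\gamma$. Given any $Z$ with $\psi(e_0\mid Z)>J-\gamma$, we will increase this value by $\Delta$. Repeating the step contradicts $\psi(e_0\mid Z)\le\gamma+J$.

Write $e=e_0$. Let $v$ be a fresh neighbor of $e$ over $Z$, and let $y$ be a fresh neighbor of $v$ over $(e,Z)$. We have $\alpha(e\mid v,Z)\le z(e\mid Z)$: this is trivial if the left side is non-positive, and otherwise it follows from (4). Hence

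$$\alpha(v\mid Z)=\alpha(e\mid Z)+\gamma-\alpha(e\mid v,Z)\ge\psi(e\mid Z)+\gamma>J.$$

Thus $\alpha(v\mid Z,y)>0$. By (5) and (6),

$$z(e,v\mid Z,y)\le z(e\mid Z)+\omega-\gamma,\qquad \alpha(e,v\mid Z,y)\ge\alpha(e\mid Z)+\gamma-J.$$

So $\psi(e,v\mid Z,y)\ge\psi(e\mid Z)+\Delta$.

Finally, $\alpha(v\mid e,y)\le0$, since otherwise (5) and (6) would give $2\gamma\le z(v)\le\omega+\gamma$. The chain rule now gives $\psi(e\mid Z,y)\ge\psi(e\mid Z)+\Delta$.

***5) The case $J<\gamma$.***

Put $\beta=\gamma-J>0$, so that $\omega=\gamma+\beta-\Delta$. An *$r$-fan* is a task $e$ with times $x_1,\dots,x_r$, each a fresh neighbor of $e$ over the earlier ones. Its *slack* is $\alpha(e\mid x_1,\dots,x_r)$. The slack of a $2$-fan equals $\beta+I(x_1;x_2)$. Let $j$ be the supremum of $I(x_1;x_2)$ over all $2$-fans.

*Part a: Cloning a task.* Suppose that an $r$-fan has slack $s>0$. Put $y=e$, and let $y'$ be a copy of $y$ over $(x_1,\dots,x_r)$, free from $y$. The $x_i$ are independent over $y$, so

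$$\alpha(y'\mid y)=s+I(x_1,\dots,x_r;y'\mid y)\ge s+\sum_iI(x_i;y'\mid y).$$

Let $v$ be an $x_i$ with the smallest summand. Both $y$ and $y'$ are neighbors of $v$. The numbers $J'=I(v;y'\mid y)$ and $\delta=\alpha(y'\mid v,y)=\alpha(y'\mid y)-J'$ satisfy

$$(r-1)J'+s\le\delta\le\gamma.\tag{7}$$

*Part b: Every $3$-fan has slack at most $0$.* Otherwise take $v,y,y'$ from Part a, so that $2J'<\delta\le\gamma$. Starting from $\alpha(v\mid y)=\gamma$, condition successively on further neighbors of $v$ of two kinds.

- A fresh neighbor over everything chosen so far lowers $\alpha(v\mid\cdot)$ by at most $J$ and has gain $\gamma$.
- A copy of $y'$ over $(v,y)$, free from everything chosen so far, lowers it by at most $J'$ and has gain $\delta$.

Call $J$ and $J'$ their prices. By (5) and (6), further neighbors of total price below $\gamma$ have total gain at most $\omega$.

Two fresh neighbors have gain $2\gamma>\omega$, so $J\ge\gamma/2$. Hence $\omega<\gamma+\beta\le3\gamma/2$. Each of the following cases now gives a contradiction.

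- If $J'=0$, arbitrarily many copies are affordable.
- If $0<J'<\gamma/3$, take the largest affordable number of copies. There are at least three, so their price is at least $3\gamma/4$. Their gain exceeds $3\gamma/2$.
- If $\gamma/3\le J'<\beta$, take one fresh neighbor and one copy. Their price is below $\gamma$, and their gain exceeds $5\gamma/3$.
- If $J'\ge\max\{\gamma/3,\beta\}$, take two copies. Their price is below $\gamma$, and their gain exceeds $4J'\ge\gamma+\beta$.

*Part c: States.* A *state* consists of a time $v$, a tuple $Z_0$, and neighbors $y=(y_1,\dots,y_r)$ of $v$. We require that $y_1$ is fresh over $Z_0$, that all gains $\delta_i$ over $Z_0$ are positive, and that $\alpha(v\mid Z)>0$ for $Z=(Z_0,y)$. Put

$$a=\alpha(v\mid Z),\qquad b=z(v\mid Z_0)-\sum_i\delta_i,\qquad \rho=I(y_1;Z_0).$$

The *score* of the state is $\Psi=a-b-\rho$. By (6), $b\ge0$, so $\Psi\le a\le\gamma+J$.

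Some state has score greater than $j$. Choose a $2$-fan with slack $s>\beta+j-\Delta$; its slack is at least $\beta>0$. Apply Part a, and use $v$ with empty $Z_0$ and the neighbors $y,y'$. Then $a=\gamma-J'>0$, $b\le\omega-\delta$, and $\rho=0$. By (7),

$$\Psi\ge\gamma-\omega+s=s+\Delta-\beta>j.$$

It remains to show that any score $\Psi>j$ can be increased by at least $\min\{\beta,\Delta\}$. This will contradict the upper bound on scores.

*Part d: Improving a state.* Let $e$ be a copy of $y_1$ over $(v,Z_0)$, free from $y$. It is a fresh neighbor of $v$ over $Z$, and

$$I(v;e\mid Z)\le I(v;e\mid Z_0)=J-\rho .$$

If $\alpha(v\mid e,Z)>0$, append $e$ to $y$. Then $a$ falls by at most $J$ and $b$ falls by $\gamma$, so the score rises by at least $\beta$. We may therefore assume that

$$\alpha(v\mid e,Z)\le0,\qquad\text{and hence}\qquad a\le J-\rho.\tag{8}$$

Let $X$ be any tuple with $I(X;v,Z\mid e)=0$. Then $I(e;Z_0\mid X)\le I(e;Z_0)=\rho$, so (2) gives $z(e\mid Z_0,X)\le z(e\mid X)+\rho$. Also, $\alpha(v\mid e,Z_0)=\alpha(v\mid y_1,Z_0)>0$, so (2) and (4) give $z(v\mid e,Z_0,X)\le z(v\mid Z_0)-\gamma$. Adding these bounds,

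$$z(e,v\mid Z_0,X)\le z(e\mid X)+z(v\mid Z_0)-\gamma+\rho.\tag{9}$$

The tuple $(e,X)$ is independent of $y$ over $(v,Z_0)$, so $X$ does not change the gains. Consequently, (6) gives

$$\alpha(v\mid Z,X)>0\quad\Longrightarrow\quad z(e,v\mid Z,X)\le z(e\mid X)+b-\gamma+\rho.\tag{10}$$

Now let $x$ be a fresh neighbor of $e$ over $(v,Z)$. Then $(e;v,x)$ is a $2$-fan, and $x$ is independent of $Z$ over $v$. Hence

$$\alpha(v\mid Z,x)=a-I(v;x)+I(Z;x)\ge a-j+I(Z;x)>0.\tag{11}$$

Put $\zeta=z(e\mid v,Z_0,x)$. There are two cases.

*Part d.1: $\zeta\ge\beta+j+\rho$.* Replace $Z_0$ by $(Z_0,x)$, keeping $v$ and $y$. By (11), the result is a state. Its parameters satisfy

$$a'\ge a-j+I(Z;x),\qquad \rho'\le\rho+I(Z;x),\qquad b'\le\omega+b-\gamma+\rho-\zeta .$$

The last bound is (9) with $X=x$, combined with (5) and the chain rule. The new score is therefore at least

$$\Psi+\Delta+(\zeta-\beta-j-\rho)\ge\Psi+\Delta .$$

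*Part d.2: $\zeta<\beta+j+\rho$.* Let $(v',Z_0')$ be a copy of $(v,Z_0)$ over $(e,x)$, free from $(v,Z)$. Then $v'$ is a fresh neighbor of $e$ over $(v,Z,x)$. The tuple $X=(x,v',Z_0')$ satisfies $I(X;v,Z\mid e)=0$ and $z(e\mid X)=\zeta$.

By (8) and $\Psi>j$, we have $b<J-j-2\rho$. Thus

$$\zeta+b-\gamma+\rho<\beta+J-\gamma=0 .$$

Since $z\ge0$, implication (10) forces $\alpha(v\mid Z,X)\le0$. The tuple $Z_0'$ is independent of $(e,x,v,Z)$ over $v'$, so $\alpha(v\mid Z,x,v')\le0$ as well. Part b applies to the $3$-fan $(e;v,x,v')$ and gives

$$\alpha(e\mid Z,x,v')\le h(v\mid Z,x,v')+\alpha(e\mid v,x,v')\le\kappa_E.\tag{12}$$

On the other hand, (11) allows us to use (10) with $X=x$. Together with $\alpha(e,v\mid Z,x)\ge a+\beta$, it gives

$$\psi(e,v\mid Z,x)\ge a+\beta-(\omega+b-\gamma+\rho)=\Psi+\Delta .$$

By (8), it follows that $\psi(e\mid Z,x)\ge\Psi+\Delta$. Using (5) and (12),

$$\begin{aligned}\psi(v'\mid Z,x)&=\psi(e\mid Z,x)+\psi(v'\mid e,Z,x)-\psi(e\mid Z,x,v')\\&\ge\Psi+\Delta+(\gamma-\omega+\kappa_E)-\kappa_E\\&=\Psi+2\Delta-\beta .\end{aligned}$$

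Form a new state from $v'$, the tuple $(Z,x)$, and one fresh neighbor of $v'$ over that tuple. With $\rho'$ denoting its third parameter, we have $a'=\alpha(v'\mid Z,x)-J+\rho'$. This is positive, because $\alpha(v'\mid Z,x)\ge\gamma>J$. Also, $b'=z(v'\mid Z,x)-\gamma$. The new score is therefore

$$\psi(v'\mid Z,x)+\beta\ge\Psi+2\Delta .$$

This completes the improvement step and the proof. ∎

## IV. Algorithm Analysis

Algorithm 1 accumulates profitable rectangles. Set $\gamma=1/4+\varepsilon/2$, where we may assume $\varepsilon<1$, and take $t$ from Theorem 2. Let $M$ be the largest value of $f$ on a single feasible pair. If $M=0$, only line 1 is needed. Instances below a fixed size are solved by enumeration.

**Algorithm 1: Accumulating profitable rectangles**

1. Run the greedy algorithm for $g$, and record its solution with $B=\emptyset$.
2. For all powers of two $\xi\in[M/(8n^2),M]$ and $d_E,d_V\in[1,2n]$:
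   1. Set $c_E=d_E/\lambda$, $c_V=d_V/\lambda$, and $A=B=Y=\emptyset$.
   2. Run $\mathrm{Search}_t$ on $E\setminus A$ and $V\setminus B$. Use the function $f(\cdot\mid Y)/\xi$, the matroids contracted by $A$, and the budget $\ell-|B|$.
   3. If it returns $A'\times B'$, add $A'$ to $A$, $B'$ to $B$, and $A'\times B'$ to $Y$, and repeat the search. Otherwise record $(A,B)$.
3. Return the best recorded solution.

**Theorem 3** (*Performance and complexity*). Fix $m$ and $\varepsilon>0$.

1. With probability $1-2^{-\Omega(n)}$, Algorithm 1 is an $O(n^{1/4+\varepsilon})$-approximation for Problem 1.
2. It uses polynomially many operations and oracle calls.

*Proof.* *1) Performance.* Every recorded solution is feasible. Line 1 approximates the maximum of $g$ within $m+1$. It therefore suffices to approximate $\mathrm{OPT}_f$, the maximum of $f$ over feasible rectangles. Assume that no call to $\mathrm{Thin}$ errs.

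*Part a: A regular subgraph.* Order the pairs of an optimal rectangle, and give each pair its marginal value over its predecessors. These weights sum to $\mathrm{OPT}_f$, and the weight of any set $X$ is at most $f(X)$.

Pairs of weight below $\mathrm{OPT}_f/(2n^2)$ carry at most half of the total. Hence, for one of the tried values $\xi$, the graph $G$ of pairs with weight in $[2\xi,4\xi)$ satisfies

$$\xi|G|=\Omega(\mathrm{OPT}_f/\log n).$$

Rescale so that $\xi=1$. Then $f(X)\ge2|X|$ for all $X\subseteq G$.

Divide each side of $G$ into $O(\log n)$ dyadic degree classes. Some two classes, with degrees in $(d_E/2,d_E]$ and $(d_V/2,d_V]$, span a graph $H_0$ with $|H_0|=\Omega(|G|/\log^2n)$. Consider the corresponding iteration of line 2. Each of the two classes costs at most $2|G|/\lambda$, and each of their vertices has degree at most $\lambda$ times its cost.

*Part b: A witness persists.* Throughout the iteration, $c(A)+c(B)\le f(Y)$. Suppose that

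$$f(Y)\le\frac{|H_0|}{2(m+1)\lambda}.\tag{13}$$

By (M), deleting at most $m|A|$ tasks and $|B|$ times from the two classes leaves a feasible rectangle of the residual instance. This removes at most $m\lambda f(Y)$ edges of $H_0$.

Among subsets of the remaining edges, let $X_0$ minimize $f(X\mid Y)-|X|$. Then

$$2|X_0|-f(Y)\le f(X_0\mid Y)\le|X_0|,$$

so $|X_0|\le f(Y)$. Delete $X_0$, and call the remaining graph $H$. By submodularity and the choice of $X_0$, every $X\subseteq H$ satisfies

$$f(X\mid Y)\ge f(X\mid Y\cup X_0)\ge|X| .$$

Moreover, $|H|\ge|H_0|/2$. For large $n$, the graph $H$ therefore satisfies (W1)–(W3), and Theorem 2 shows that the search succeeds.

*Part c: The final value.* The iteration stops only after (13) fails. Since $Y\subseteq A\times B$, its solution has value $\Omega(\mathrm{OPT}_f/(\lambda\log^3n))$. Finally, $\lambda\log^3n=O(n^{1/4+\varepsilon})$.

*2) Complexity.* There are $O(\log^3n)$ iterations. Each successful search adds a vertex, so each iteration makes at most $n+1$ searches. Each search takes polynomial time. A union bound over the calls to $\mathrm{Thin}$ gives the stated probability. ∎

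**Remark IV.1.** Theorem 2 obtains $t$ by compactness. We give no explicit bound on the degree of the running time, and we make no claim of practical efficiency.

## V. Tightness and a Special Case

Take a graph and an integer $k\ge2$. Let $E$ and $V$ be copies of its vertex set, let both budgets be $\lfloor k/2\rfloor$, and put $g=0$. Let $f(X)$ count the edges represented by pairs in $X$.

Every feasible rectangle uses at most $k$ vertices. Conversely, a random balanced split of an optimal $k$-vertex set retains a constant fraction of its edges in expectation. An exponent below $1/4$ in Theorem 3 would therefore improve the exponent for Densest $k$-Subgraph. The Dense versus Random conjecture [13] rules this out.

The same reduction works when $f$ counts distinct edge colors, by retaining one edge of each color in the optimum. It gives an $O(n^{1/4+\varepsilon})$-approximation for the densest colored $k$-subgraph problem, compared with $O(n^{1/3})$ in [3].

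## VI. Conclusions and Future Work

In this letter, we showed that matroid-constrained task allocation coupled with a budget of deployment times admits an $O(n^{1/4+\varepsilon})$-approximation for every non-decreasing submodular payoff on task–time pairs. The matching lower bound is conditional.

The cardinality constraint on times enters through Theorem 1, where any sufficiently small sample of times is feasible. Our proof does not cover an arbitrary matroid on that side. Reaching the exponent $1/4$ there would also reach it for worst-case Max-Rep. A second direction is to replace $\mathrm{Search}_t$ by an explicit procedure with a useful running-time bound.
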